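\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Compiling Robustness Verifiers into Lipschitz Neural Networks\\ via Conic Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two main deterministic ways to certify a neural network against $\ell_2$ perturbations. One trains it freely and solves a convex relaxation at each test point. The other builds it from layers of spectral norm at most one and reads the certificate off a forward pass. The second is much cheaper, but appears to be less expressive. We prove that the two are equivalent up to polynomial size, for every relaxation whose constraints, apart from the input ball, do not depend on the test point. The certified radius of such a relaxation is computed to accuracy $\eps$ by a spectrally normalized network of size polynomial in $1/\eps$ and in the size of the relaxation, whatever the depth, weights or conditioning of the verified model. Linear and second-order cone relaxations need only scalar activations; semidefinite relaxations use the matrix absolute value. The proof is a factorization theorem: the size of the smallest spectrally normalized network that approximates $F$ is characterized, up to polynomials, by a conic rank of the matrix $\|x-x'\|^2-(F(x)-F(x'))^2$. On mixtures of concentrated distributions, we also compile bound propagation and branch-and-bound, into a classifier with about half the radius whose size does not depend on the size of the search tree. Finally, we show that every Boolean circuit has a spectrally normalized network of quasi-polynomial size and nearly optimal margin.
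\end{abstract}

\section{Introduction}

An adversarially trained network is usually certified by solving a convex relaxation of the attack problem at each test point. For $\ell_2$ perturbations, semidefinite programming (SDP) relaxations~\cite{rsl} can be very tight. Chiu and Zhang~\cite{cz} solved one through a low-rank factorization, and certified $76.2\%$ of the test images of an MNIST classifier whose accuracy under attack is $77.4\%$. The optimal single-neuron linear programming (LP) relaxation~\cite{salman} certified $20.9\%$, and branch-and-bound (BnB) certified $67.2\%$. However, the SDP certificates took 47 seconds per image, on a model with 200 hidden neurons.

The competing approach builds the certificate into the architecture~\cite{tsuzuku,anil}. If every layer is nonexpansive, then the output margin is a certified radius, and no optimization is needed at test time. The concern is expressivity. A verifier chooses new Lagrange multipliers at every test point, and it can succeed on a model whose Lipschitz constant is enormous. A Lipschitz network must make one certificate serve all inputs. Its layers cannot amplify a signal, and merely copying a value divides its scale by $\sqrt2$.

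This raises a basic question. Can a convex verifier, applied to a freely trained model, certify something that no Lipschitz network of comparable size can? More generally, which functions have small Lipschitz networks?

\paragraph{Contributions}
We answer the second question with a characterization. Attach to a function $F$ the matrix
\[
M_F(x,x')=\|x-x'\|^2-(F(x)-F(x'))^2,
\]
which is nonnegative exactly when $F$ is 1-Lipschitz. We show that $F$ is approximated by a small spectrally normalized network if and only if $M_F$, shifted by a small constant, has small nonnegative rank (Theorems~\ref{thm:real} and~\ref{thm:conv}). The same holds for positive semidefinite rank when the activation is the matrix absolute value.

The primal and dual solutions of a verifier supply such a factorization. It follows that the certified radius of any relaxation that does not depend on the test point is computed by a Lipschitz network of polynomial size (Theorem~\ref{thm:compile}). This includes the verifier \texttt{BM} of~\cite{cz}. The bound does not involve the weights of the verified model, and needs no constraint qualification. The network can be fitted to polynomially many verifier runs, without gradient training (Proposition~\ref{prop:sample}).

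Bound propagation and BnB do depend on the test point. We show that they can still be compiled when each class is a mixture of concentrated distributions (Theorem~\ref{thm:bnb}). In that setting, a search tree of size $K$ costs nothing in network size; the resulting classifier keeps half the radius, less a term proportional to $\log K$.

The characterization also gives networks that would be hard to design layer by layer. Every Boolean circuit has a spectrally normalized network of quasi-polynomial size whose margin is optimal up to $\eps$ (Theorem~\ref{thm:circuit}).

\paragraph{Related work}
The closest result we know is that of Wang and Manchester~\cite{wm}, who factor networks satisfying the global Lipschitz SDP of~\cite{lipsdp} into 1-Lipschitz layers; see also~\cite{araujo}. There, a single certificate for all inputs is given at the outset. Leino~\cite{leino} shows that every decision boundary has a tightly certifiable Lipschitz representation, and that piecewise linear networks may need extra capacity to approach it. Our characterization determines the necessary capacity up to polynomials. The works~\cite{baader,mao} study which functions can be represented so that a given LP relaxation is exact. The works~\cite{sdpcrown,affine} make SDP certificates cheaper by embedding them in bound propagation.

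Our factorization theorem is modeled on that of Yannakakis~\cite{yann} and its conic version~\cite{gpt}. Hertrich and Loho~\cite{hl} use extension complexity to prove lower bounds for monotone networks. The main direction here is the opposite one, from factorizations to networks. Several ideas in the proof come from elsewhere. Passing from equal Gram matrices to an isometry is the ``lurking isometry'' argument of operator theory~\cite{agler}. Dividing the input into many weak copies that share one auxiliary state is how Belovs and Yolcu~\cite{by} turn the quantum adversary bound into an algorithm. The intermediate object resembles a Lipschitz-bounded equilibrium network~\cite{lben}. Factorizations were rescaled in~\cite{bdp}; we do this with an optimal design~\cite{kw}. Lemma~\ref{lem:two} is a form of the polyhedral approximation of Ben-Tal and Nemirovski~\cite{btn}.

\section{Background}

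\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\B$ for the closed unit ball of $\R^d$, and $C$ for absolute constants. The notation $\tilde O$ hides logarithmic factors. Adding a scalar to a matrix adds it to every entry. A \emph{$b$-block space} $\E$ is a space of block-diagonal real symmetric matrices, with prescribed blocks of size at most $b$. Its \emph{order} $N$ is the total matrix size, so $\dim\E\le bN$. Its positive semidefinite cone is $\E_+$. Each $Z\in\E$ decomposes as $Z=Z_+-Z_-$ with $Z_\pm\in\E_+$ and $\ip{Z_+}{Z_-}=0$, and we put $|Z|=Z_++Z_-$. Expanding squares gives, for all $P,Q\in\E$,
\begin{equation}\label{eq:fold}
\|Z-(P-Q)\|^2-\bigl\||Z|-(P+Q)\bigr\|^2=4\ip{Z_+}{Q}+4\ip{Z_-}{P}-4\ip PQ.
\end{equation}
Taking $P=Z'_+$ and $Q=Z'_-$ shows that $Z\mapsto|Z|$ is nonexpansive.

\begin{definition}[Folding network]
A \emph{$b$-folding network} $g:\R^d\to\R$ is a composition of layers. Each layer applies an affine map, whose linear part has spectral norm at most one, into a space $\R^k\times\E$ with $\E$ a $b$-block space. It then applies the activation $(v,Z)\mapsto(v,|Z|)$. The \emph{width} is the largest dimension of a layer, and the \emph{size} is the sum of these dimensions. The network is \emph{scalar} if $b=1$.
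\end{definition}

Scalar folding networks are the spectrally normalized MaxMin networks of~\cite{anil}, up to rotations and a factor of two in width. In particular, they can be written as ReLU networks. Every folding network is 1-Lipschitz, so $|g(a)|$ is a certified radius for the sign of $g$ at $a$. The class is closed under $g\mapsto cg(\cdot/c)$ for $c>0$, so we may assume that bounded data lie in $\B$.

\begin{definition}[Relaxation]
A \emph{relaxation} of a nonempty set $\cZ\subset\R^d$ consists of a $b$-block space $\E$, an intersection $\cF$ of $\E_+$ with an affine subspace, and affine maps $u:\E\to\R^d$ and $\omega:\E\to\R$. We require that $\omega\ge\|u\|^2$ on $\cF$, and that each $x\in\cZ$ have some $X\in\cF$ with $u(X)=x$ and $\omega(X)=\|x\|^2$. The \emph{certified radius} $R(a)\ge0$ is defined by
\begin{equation}\tag{RAD}
R(a)^2=\inf_{X\in\cF}D_a(X),\qquad D_a(X)=\omega(X)-2\ip{a}{u(X)}+\|a\|^2.
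\end{equation}
\end{definition}

No point of $\cZ$ is closer to $a$ than $R(a)$. Since $D_a=\|a-u\|^2+(\omega-\|u\|^2)$, the function $R$ is 1-Lipschitz. LP and second-order cone relaxations have $b=2$, because $\omega\ge\|u\|^2$ can be imposed with $d$ blocks of size two.

The main example takes $\cZ=\{x:f(x)\le0\}$, where $f=w^Tx_\ell+w_0$ is the margin of a ReLU network with $n$ neurons, inputs included, and $x_{k+1}=\max\{0,W_kx_k+b_k\}$. The relaxation of~\cite{rsl} has a moment matrix $X\succeq0$ indexed by $(1,x_1,\dots,x_\ell)$, with corner entry one, and the constraints
\begin{equation}\tag{SDP}\label{eq:sdp}
\begin{gathered}
x_{k+1}\ge0,\qquad x_{k+1}\ge W_kx_k+b_k,\qquad w^Tx_\ell+w_0\le0,\\
\operatorname{diag}(X_{k+1,k+1}-W_kX_{k,k+1}-b_kx_{k+1}^T)=0.
\end{gathered}
\end{equation}
Here $u=x_1$ and $\omega=\tr X_{1,1}$. With slack variables, the order is at most $3n+2$. The input constraint of~\cite{cz} is exactly $D_a(X)\le\rho^2$. Their verifier \texttt{BM} produces dual bounds on this SDP, whichever rank it uses, and their trace bound is assumed inactive. Hence a \texttt{BM} certificate at radius $\rho$ implies $R(a)\ge\rho$.

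\begin{definition}[Conic rank]
For a nonnegative matrix $M$, possibly with infinite index sets, $\rk_b(M)$ is the least order of a $b$-block space in which
\[
M(x,x')=\ip{P_x}{Q_{x'}},\qquad P_x,Q_{x'}\in\E_+.
\]
\end{definition}

Thus $\rk_1$ is the nonnegative rank, and unrestricted $b$ gives the positive semidefinite rank. The rank is subadditive. It does not increase under transposition, restriction, or nonnegative scaling of rows and columns. If the entries are partitioned into rectangles, then the rank is at most the sum of the ranks of the rectangles. Finally, $(s-t)^2=\ip{(1,s)}{(t,-1)}^2$ gives
\begin{equation}\label{eq:euclid}
\rk_2\bigl(\|p_x-q_{x'}\|^2\bigr)\le2k\qquad\text{for any }p_x,q_{x'}\in\R^k.
\end{equation}

\section{A factorization theorem for Lipschitz networks}

Fix any set $\Gamma\subset\B$ and any $F:\Gamma\to\R$, and regard $M_F$ as a matrix on $\Gamma\times\Gamma$.

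\begin{theorem}[Factorizations give networks]\label{thm:real}
Let $0<\eps\le1$ and $0\le\eta\le\eps^2/2$. Suppose that $\rk_b(M_F+\eta)\le N$, where $N\ge1$. Then there is a $b$-folding network $g$ of width at most $d+1+bN$ and depth $\lceil5N/\eps^2\rceil$ such that $|g-F|\le\eps$ on $\Gamma$. If $b=2$, then $g$ can be taken scalar, with $N$ replaced by $CN\log(2N/\eps)$.
\end{theorem}

The idea is to use the factors as hidden states. Put $h_x=(P_x+Q_x)/\sqrt8$ and $z_x=(P_x-Q_x)/\sqrt8$. The factorization says that the map $(x,h_x)\mapsto(F(x),z_x)$ preserves distances. It is therefore the restriction of a nonexpansive affine map $\cA$. If $\eta=0$, then $\ip{P_x}{Q_x}=0$, and so $h_x=|z_x|$. In other words, $h_x$ is a fixed point of a single folding layer. The network approximates the output at this fixed point by iterating from zero and averaging:
\begin{equation}\label{eq:iter}
H_0=0,\qquad (y_t,Z_t)=\cA(x,H_{t-1}),\qquad H_t=|Z_t|,\qquad g(x)=\frac1T\sum_{t=1}^Ty_t.
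\end{equation}
After scaling each step by $1/\sqrt T$, every layer has spectral norm at most one. The converse shows that rank is the only obstruction.

\begin{theorem}[Networks give factorizations]\label{thm:conv}
Let $g$ be a $b$-folding network of size $S$, and put $b'=\max\{b,2\}$. Then $\rk_{b'}(M_g)\le4(S+d)$. If $|g-F|\le\eps\le1$ on $\Gamma$, then
\[
\rk_{b'}(M_F+12\eps)\le4(S+d)+8.
\]
\end{theorem}

For scalar networks, Lemma~\ref{lem:two} replaces $\rk_2$ by the nonnegative rank at a logarithmic cost. For classification, both theorems reduce to statements about the distances between the classes.

\begin{corollary}[Three equivalent measures of certifiability]\label{cor:three}
Let $A,B\subset\B$ be nonempty, let $\delta>0$ and $b\ge2$, and define
\[
G_\delta(a,x)=\|a-x\|^2-\delta^2\qquad(a\in A,\ x\in B).
\]
Put $N=\rk_b(G_\delta)$, with $N=\infty$ if there is no factorization. Say that $g$ has margin $\gamma$ if $g\ge\gamma$ on $A$ and $g\le-\gamma$ on $B$.
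\begin{enumerate}
\item A $b$-block relaxation of $B$ with $R\ge\delta$ on $A$ has order at least $N-1$. If $N<\infty$, then one of order $N+2d$ exists.
\item A $b$-folding network with margin $\delta/2$ has size at least $(N-3)/4-d$. If $N<\infty$ and $0<\eps\le1$, then one with margin $\delta/2-\eps$ and size $\tilde O(b(N+d)^2/\eps^2)$ exists. It can be taken scalar if $b=2$.
\end{enumerate}
\end{corollary}

\section{Compilation of convex verifiers}

Our main result is that one Lipschitz network reproduces a verifier at every input and every radius.

\begin{theorem}[Verifiers are Lipschitz networks]\label{thm:compile}
Let $R$ be the certified radius of a relaxation with order $N$ and block size $b\ge2$. For every $0<\eps\le1$, there is a $b$-folding network $g$ of size $\tilde O(b(N+d)^2\eps^{-10})$ such that
\[
|g(a)-R(a)|\le\eps\qquad\text{for all }a\in\B.
\]
If $b=2$, then $g$ can be taken scalar.
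\end{theorem}

Applied to (\ref{eq:sdp}), the theorem gives a network of size $\tilde O(n^3\eps^{-10})$. The number $g(a)-\eps$ is a valid certified radius for the original model $f$, and it is within $2\eps$ of the SDP radius.

One can also discard $f$ and keep only a Lipschitz classifier. Let $A$ be the set of points in $\B$ with $R\ge\rho$, and let $B=\cZ\cap\B$. Corollary~\ref{cor:three} gives a network that agrees with $f$ on $A\cup B$ and certifies the radius $\rho/2-\eps$ at all these points. Here the factors are explicit. For $x\in B$, the factor is the rank-one moment matrix of a forward pass, together with its slack variables. For $a\in A$, it is the dual certificate, normalized so that the multiplier of the input constraint is one. Algorithm~\ref{alg} builds the network from such factors on a sample.

\begin{algorithm}[t]
\caption{Compilation from samples}\label{alg}
\textbf{Input:} Points $x_1,\dots,x_m\in\Gamma$, their values $F(x_i)$, and their factors $P_i,Q_i$ in a factorization of $M_F+\eta$ of order $N$. Depth $T$.

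\textbf{Output:} A folding network $g$.
\begin{enumerate}
\item (Balance) Restrict to the joint range of the $Q_i$. Let $\bar Q$ maximize the determinant over their convex hull. With $\gamma=\sqrt{N/5}$, set
\[
P_i\gets\gamma\bar Q^{1/2}P_i\bar Q^{1/2},\qquad Q_i\gets\gamma^{-1}\bar Q^{-1/2}Q_i\bar Q^{-1/2}.
\]
\item (Fit) Put $h_i=(P_i+Q_i)/\sqrt8$ and $z_i=(P_i-Q_i)/\sqrt8$. Find the affine map $\cA$ with $\cA(x_i,h_i)=(F(x_i),z_i)$ for all $i$ whose linear part has least Frobenius norm.
\item (Unroll) Return the network (\ref{eq:iter}).
\end{enumerate}
\end{algorithm}

\begin{proposition}[Polynomially many samples suffice]\label{prop:sample}
In the setting of Theorem~\ref{thm:real}, fix a measurable factorization of order $N$ in $\E$. Draw $x_1,\dots,x_m,x$ independently from any distribution on $\Gamma$. With $T=\lceil5N/\eps^2\rceil$, Algorithm~\ref{alg} returns a $b$-folding network with
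\[
\Pr\bigl[|g(x)-F(x)|>\eps\bigr]\le\frac{d+3\dim\E+3}{m+1}.
\]
\end{proposition}

\paragraph{Bound propagation and branching}
Many verifiers adapt their constraints to the test point, through bounds on neurons. To model them, fix Borel \emph{features} $\varphi=(\varphi_1,\dots,\varphi_n)$ of the input, one of which is $f$. For every compact box $\beta\subset\R^n$ with $\varphi^{-1}(\beta)\ne\emptyset$, fix a relaxation of $\varphi^{-1}(\beta)$ with order at most $N$ and block size $b\ge2$. Write $R_\beta$ for its certified radius.

\begin{definition}[Branching certificate]
A certificate of the positive label at $a$, with radius $\rho$, is a finite binary tree whose nodes carry \emph{cells} in $\R^n$. The root cell is $\{f\le0\}$. Each internal node chooses a feature and a partition of $\R$ into two half-lines, and divides its cell accordingly. Every compact box $\beta$ inside a leaf cell, with $\varphi^{-1}(\beta)\neq\emptyset$, must satisfy $R_\beta(a)\ge\rho$. For the negative label, the root cell is $\{f\ge0\}$.
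\end{definition}

The tree and its real thresholds may depend on $a$ arbitrarily. For ReLU networks, take the features to be the inputs, preactivations, postactivations and output. The LP relaxation on a box imposes the layer equations, the box, and the convex hull of each ReLU over its interval. The SDP version adds (\ref{eq:sdp}), with the box in place of the output constraint, and the lifted product of the two bounds on each feature. Both have order $O(n)$, and both tighten as the box shrinks. A bound $\varphi_i\le t$ proved by the relaxation is therefore a split whose child $\{\varphi_i>t\}$ is a leaf.

The definition thus covers CROWN~\cite{crown}, the optimal LP of~\cite{salman}, $\beta$-CROWN~\cite{beta}, and \texttt{BM-Full}~\cite{cz}, even with bounds computed recursively by the SDP. The number of nodes is proportional to the number of splits and computed bounds. Cutting planes that depend on $a$ in other ways are not covered.

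Call a distribution $\mu$ \emph{$\sigma$-concentrated} if every 1-Lipschitz function $\psi$ satisfies
\[
\mu\Bigl(\psi\ge\int\psi\,d\mu+t\Bigr)\le e^{-t^2/(2\sigma^2)}\qquad\text{for all }t\ge0.
\]
Examples are the 1-Lipschitz images of $\mathcal N(0,\sigma^2I)$. Mixtures of concentrated distributions, with $\sigma$ of order $d^{-1/2}$, are the data model of Bubeck and Sellke~\cite{bs}.

\begin{theorem}[Compilation of branch-and-bound]\label{thm:bnb}
Let the data be a mixture of $J$ $\sigma$-concentrated distributions on $\B$, each with a fixed label. Let $K\ge\max\{n,J,2\}$. Suppose that a fraction $\alpha$ of the data has a certificate of its label, with radius $\rho$ and at most $K$ nodes. Then, for $0<\eps\le1$, there is a $b$-folding network of size $\tilde O(bJ^4(N+d)^2/\eps^2)$ whose certified accuracy is at least $\alpha-2/K$ at the radius
\[
\rho/2-C\sigma\log K-\eps,
\]
provided this is positive. The size does not depend on $K$, and the network can be taken scalar if $b=2$.
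\end{theorem}

For $\sigma=d^{-1/2}$ and constant $\rho$, search trees of size $e^{o(\sqrt d)}$ thus compile into networks of polynomial size and radius $\rho/2-o(1)$.

\section{Lipschitz networks for Boolean circuits}

A direct simulation of a circuit by nonexpansive layers can lose a constant factor of margin per layer. This loss is avoidable.

\begin{theorem}[Circuits at nearly optimal margin]\label{thm:circuit}
Let $f:\{0,1\}^d\to\{\pm1\}$ be computed by a circuit of fan-in two with $S\ge2$ gates, inputs included. For $0<\eps<1/2$, there is a scalar folding network $g$ of size $S^{O(\log(S/\eps))}$ such that
\[
f(x)g(x)\ge\tfrac12-\eps\qquad\text{for all }x\in\{0,1\}^d.
\]
\end{theorem}

If $f$ is not constant, then no 1-Lipschitz function has margin above $1/2$, because two points at distance one have opposite labels.

By Corollary~\ref{cor:three}, it suffices to factor the Hamming distance between the two classes, minus a constant close to one. For formulas, this follows from the Karchmer--Wigderson game~\cite{kawi}. For circuits, Hrube\v{s}~\cite{hrubes} gave a factorization of linear size after subtracting some sufficiently small positive constant. To subtract a constant close to one, we encode each layer of the circuit by a low-degree polynomial, as in fault-tolerant computation~\cite{spielman}.

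\section{Conclusion}

We have shown that convex relaxations and Lipschitz architectures certify the same sets, up to polynomial size, when the relaxation does not depend on the test point. Both are governed by a conic rank of the matrix of squared distances.

The results have limits. The polynomials are too large to suggest a faster verifier as they stand, and Algorithm~\ref{alg} is stated in exact arithmetic. SDP relaxations are compiled with matrix activations, and we do not show that scalar ones suffice for (\ref{eq:sdp}). Replacing a model by a single Lipschitz classifier loses a factor of two in radius, although Theorem~\ref{thm:compile} does not. Our treatment of branching needs concentration. We also leave open whether Theorem~\ref{thm:circuit} holds with polynomial size.

\appendix

\section{Proof of the Factorization Theorem}

\subsection{Three lemmas}

\begin{lemma}[Balancing]\label{lem:bal}
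If $M$ has entries in $[0,5]$ and $\rk_b(M)\le N$, then $M$ has a $b$-block factorization of order at most $N$ in which all factors have trace at most $\sqrt{5N}$.
\end{lemma}

\begin{proof}
Assume $M\ne0$. Compress every block to the joint range of the $P_x$. This preserves all inner products. Some finite average $\bar P$ of the $P_x$ is now positive definite. Since $\ip{\bar P}{Q_{x'}}\le5$, the $Q_{x'}$ are bounded.

Next, compress to the joint range of the $Q_{x'}$. Their closed convex hull is compact and contains a positive definite matrix. Let $\bar Q$ maximize the determinant on this hull. Differentiating $\log\det$ from $\bar Q$ towards $Q_{x'}$ gives $\tr(\bar Q^{-1}Q_{x'})\le N$. Also $\ip{P_x}{\bar Q}\le5$. With $\gamma=\sqrt{N/5}$, use the factors $\gamma\bar Q^{1/2}P_x\bar Q^{1/2}$ and $\gamma^{-1}\bar Q^{-1/2}Q_{x'}\bar Q^{-1/2}$. Every step respects the blocks.
\end{proof}

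\begin{lemma}[Blocks of size two]\label{lem:two}
If $M$ has entries in $[0,5]$ and $\rk_2(M)\le N$, with $N\ge1$, then $\rk_1(M+\eta)\le CN\log(2N/\eta)$ for all $0<\eta\le1$.
\end{lemma}

\begin{proof}
For $s\in[-1,1]$, put $s^0=s$ and $s^j=|s^{j-1}|-2^{-j}$, where superscripts are indices. Then $|s^j|\le2^{-j}$. Define $t^j$ in the same way. By (\ref{eq:fold}),
\[
(s^{j-1}-t^{j-1})^2=(s^j-t^j)^2+4s^{j-1}_+t^{j-1}_-+4s^{j-1}_-t^{j-1}_+.
\]
With $c=2^{-L}$,
\[
(s^L-t^L)^2+2c^2=(s^L)^2+(t^L)^2+(c+s^L)(c-t^L)+(c-s^L)(c+t^L).
\]
So $(s-t)^2+2\cdot4^{-L}$ has nonnegative rank at most $2L+4$ on $[-1,1]^2$.

Take a balanced factorization of $M$, and put $\tau=\sqrt{5N}$. A positive semidefinite $2\times2$ block can be written as
\[
P=\frac{p_0}{2}\begin{pmatrix}1+p_1&p_2\\p_2&1-p_1\end{pmatrix},\qquad 0\le p_0\le\tau,\quad p=(p_1,p_2),\quad\|p\|\le1.
\]
Writing $Q$ in the same way, we have
\[
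\ip PQ=\frac{p_0q_0}{4}\Bigl[\|p+q\|^2+(1-\|p\|^2)+(1-\|q\|^2)\Bigr].
\]
Hence $\ip PQ+4^{-L}p_0q_0$ has nonnegative rank at most $4L+10$. Add $4^{-L}$ times $\tau^2-p_0q_0=\tau(\tau-p_0)+p_0(\tau-q_0)$, which has nonnegative rank at most two. Summing over the blocks factors $M$ plus a constant of size at most $5N^24^{-L}$. Take the least $L$ for which this is at most $\eta$, and add a nonnegative constant to reach $\eta$.
\end{proof}

\begin{lemma}[Unrolling]\label{lem:unroll}
Let $\cA:\R^d\times\E\to\R\times\E$ be affine and nonexpansive. Then (\ref{eq:iter}) is a folding network of depth $T$ and width at most $d+1+\dim\E$. Suppose that $P,Q\in\E_+$ and $\cA(x,h)=(y,z)$, where $h=(P+Q)/\sqrt8$ and $z=(P-Q)/\sqrt8$. Then
\[
(g(x)-y)^2\le\frac{\|h\|^2}{T}+\frac{\ip PQ}{2}.
\]
\end{lemma}

\begin{proof}
After layer $t$, the network stores
\[
p_t=\sqrt{\frac{T-t}{T}}\,x,\qquad o_t=\frac{1}{\sqrt{tT}}\sum_{i\le t}y_i,\qquad \frac{H_t}{\sqrt T},
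\]
with $o_0=0$. Layer $t$ composes three affine maps.
\begin{enumerate}
\item It splits $p_{t-1}$ isometrically into $p_t$ and $x/\sqrt T$.
\item It sends $(x,H_{t-1})/\sqrt T$ to $(y_t,Z_t)/\sqrt T$, using the linear part of $\cA$ and its bias divided by $\sqrt T$.
\item It forms $o_t=\sqrt{(t-1)/t}\,o_{t-1}+t^{-1/2}(y_t/\sqrt T)$, using a row of norm one.
\end{enumerate}
Each map is nonexpansive. The activation sends $Z_t/\sqrt T$ to $H_t/\sqrt T$. The last layer keeps only $o_T=g(x)$.

For the error bound, nonexpansiveness of $\cA$ and identity (\ref{eq:fold}) give
\[
(y_t-y)^2+\|Z_t-z\|^2\le\|H_{t-1}-h\|^2,\qquad \|H_t-h\|^2\le\|Z_t-z\|^2+\tfrac12\ip PQ.
\]
Summing over $t$ yields $\sum_t(y_t-y)^2\le\|h\|^2+T\ip PQ/2$. Divide by $T$ and use convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}: factorizations give networks}

We prove the first statement for all $\eta\le\eps^2$. The entries of $M_F+\eta$ lie in $[0,5]$, so we may take a balanced factorization. Its diagonal gives $\ip{P_x}{Q_x}=\eta$. Define $h_x$ and $z_x$ as above. Then $\|h_x\|^2\le(\tr P_x+\tr Q_x)^2/8\le5N/2$. Since $M_F$ is symmetric,
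\[
\|z_x-z_{x'}\|^2-\|h_x-h_{x'}\|^2=-\tfrac12\ip{P_x-P_{x'}}{Q_x-Q_{x'}}=M_F(x,x').
\]
Equivalently,
\begin{equation}\label{eq:iso}
\|x-x'\|^2+\|h_x-h_{x'}\|^2=(F(x)-F(x'))^2+\|z_x-z_{x'}\|^2.
\end{equation}
By polarization, the map $(x,h_x)\mapsto(F(x),z_x)$ preserves inner products of differences. It therefore extends to an affine isometry on the affine hull of its domain. Let $\cA$ be the orthogonal projection onto that hull, followed by this isometry. With $T=\lceil5N/\eps^2\rceil$, Lemma~\ref{lem:unroll} gives
\[
(g(x)-F(x))^2\le\frac{5N}{2T}+\frac\eta2\le\eps^2.
\]
If $b=2$ and $\eta\le\eps^2/2$, first apply Lemma~\ref{lem:two} with the shift $\eps^2/2$, and then use the case $b=1$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}: networks give factorizations}

Follow the squared distance between the states of $x$ and $x'$ through the network. It starts at $\|x-x'\|^2$ and ends at $(g(x)-g(x'))^2$, so $M_g$ is the sum of its decreases.

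An affine map with linear part $W$, applied to states $v$ and $v'$, decreases it by $\|(I-W^TW)^{1/2}(v-v')\|^2$. By (\ref{eq:euclid}), these terms have total rank at most $2(S+d)$. By (\ref{eq:fold}), an activation decreases it by $4\ip{Z_+}{Z'_-}+4\ip{Z_-}{Z'_+}$. These terms have total rank at most $2S$. This proves the first statement.

For the second, subtract $g(0)$ from both functions. Then $e=g-F$ and $w=g+F$ satisfy $|e|\le\eps$ and $|w|\le3$ on $\Gamma$, and
\[
M_F(x,x')-M_g(x,x')=(e(x)-e(x'))(w(x)-w(x')).
\]
This is a sum of four terms of the form $3\eps\,s(x)t(x')$ with $|s|,|t|\le1$. Adding $3\eps$ to such a term gives a matrix of nonnegative rank at most two, since $2(1+st)=(1+s)(1+t)+(1-s)(1-t)$. \qed

\section{Proof of the Main Results}

\subsection{Factorizations from relaxations}

\begin{lemma}[Level sets]\label{lem:level}
Consider a relaxation of $\cZ$ with order $N$ and block size $b\ge2$. Let $s>0$, and let $a$ range over $\{R\ge s\}$.
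\begin{enumerate}
\item If $x$ ranges over $\cZ$, then $\rk_b(\|a-x\|^2-s^2)\le N+1$.
\item If $0<t<s$ and $x$ ranges over $\{R<t\}$, then $\rk_b(\|a-x\|^2-(s-t)^2)\le N+2d+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict each block to the joint range of the matrices in $\cF$. Then $\cF$ contains a positive definite matrix, so conic duality holds with dual attainment. The affine function $D_a-s^2$ is nonnegative on $\cF$. Hence there are $P_a\in\E_+$ and $c_a\ge0$ such that
\begin{equation}\label{eq:dual}
D_a(X)-s^2=\ip{P_a}{X}+c_a\qquad\text{for all }X\in\cF.
\end{equation}
Evaluating at a matrix that represents $x\in\cZ$ proves the first statement.

For the second, choose $X\in\cF$, depending only on $x$, with $D_x(X)\le t^2$. Put $u=u(X)$, $v=\omega(X)-\|u\|^2\ge0$ and $\lambda=1-t/s$. Expanding squares gives
\[
\|a-x\|^2=\lambda\|a-u\|^2-\frac{\lambda}{1-\lambda}\|x-u\|^2+\frac{\|(1-\lambda)a-(x-\lambda u)\|^2}{1-\lambda}.
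\]
Since $(s-t)^2=\lambda s^2-\lambda t^2/(1-\lambda)$, it follows that
\begin{align*}
\|a-x\|^2-(s-t)^2={}&\lambda\bigl(D_a(X)-s^2\bigr)+\frac{\|(1-\lambda)a-(x-\lambda u)\|^2}{1-\lambda}\\
&+\frac{\lambda}{1-\lambda}\bigl(t^2-D_x(X)+\lambda v\bigr).
\end{align*}
The first term has rank at most $N+1$ by (\ref{eq:dual}). The second has rank at most $2d$ by (\ref{eq:euclid}). The third is nonnegative and depends only on $x$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:three}}

The lower bound in part 1 is Lemma~\ref{lem:level}. Conversely, let $G_\delta(a,x)=\ip{P_a}{Q_x}$. Take variables $Q\in\E_+$ and $d$ blocks $\left(\begin{smallmatrix}1&u_i\\u_i&\omega_i\end{smallmatrix}\right)\succeq0$, and put $\omega=\sum_i\omega_i$. Impose the affine equations $D_a-\delta^2=\ip{P_a}{Q}$ for all $a\in A$. This is a relaxation of $B$ with $R\ge\delta$ on $A$.

For part 2, let $g$ have margin $\delta/2$. Put $p=g(a)-\delta/2\ge0$ and $q=-g(x)-\delta/2\ge0$. Then
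\[
G_\delta(a,x)=M_g(a,x)+(p^2+2\delta p)+(q^2+2\delta q)+2pq,
\]
so $N\le4(S+d)+3$ by Theorem~\ref{thm:conv}. Conversely, if $N<\infty$, then $A$ and $B$ are disjoint. Put $F=\delta/2$ on $A$ and $F=-\delta/2$ on $B$. The four blocks of $M_F$ are $G_\delta$, its transpose, and two matrices of squared distances. So $\rk_b(M_F)\le2N+4d$, and Theorem~\ref{thm:real} applies. \qed

\subsection{Proof of Theorem~\ref{thm:compile}: compilation at every radius}

Put $\tau=\eps^2/48$ and $F=\tau\lfloor R/\tau\rfloor$. Let $A_j=\{a\in\B:F(a)=j\tau\}$. Since $R$ is 1-Lipschitz, at most $2/\tau+2$ of these sets are nonempty, and their indices satisfy $|j-i|\tau\le3$.

Consider the block $A_j\times A_i$ of $M_F+6\tau$. By symmetry, assume $j\ge i$. If $j-i\le1$, the block is a matrix of squared distances plus a nonnegative constant. If $j-i\ge2$, apply Lemma~\ref{lem:level} with $s=j\tau$ and $t=(i+1)\tau$. The block equals $\|a-x\|^2-(s-t)^2$ plus the constant
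\[
6\tau-\bigl(2(j-i)-1\bigr)\tau^2\ge0.
\]
Therefore
\[
\rk_b(M_F+6\tau)\le(2/\tau+2)^2(N+2d+3)=O\bigl((N+d)\eps^{-4}\bigr).
\]
Apply Theorem~\ref{thm:real} with accuracy $\eps/2$, noting that $6\tau=(\eps/2)^2/2$ and $|F-R|\le\eps/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sample}: compilation from samples}

Balancing preserves the inner products among the sample factors, so (\ref{eq:iso}) holds on the sample. The least-norm interpolant is the map $\cA$ constructed after (\ref{eq:iso}). Thus $g$ is a folding network.

Call $x$ \emph{covered} if two conditions hold, in terms of the original factors:
\begin{enumerate}
\item The tuple $(x,F(x),P_x,Q_x)$ lies in the affine hull of the sample tuples.
\item $\tr(\bar Q^{-1}Q_x)\le N$.
\end{enumerate}
The first condition puts the range of $Q_x$ inside that of $\bar Q$. It also implies $\cA(x,h_x)=(F(x),z_x)$ for the balanced factors, because balancing is linear. These factors have inner product $\eta$. Their traces are at most $\sqrt{5N}$, by the second condition and $\ip{P_x}{\bar Q}\le5$. Lemma~\ref{lem:unroll} therefore gives $|g(x)-F(x)|\le\eps$ whenever $x$ is covered.

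Now fix $m+1$ points, and count those that are not covered by the other $m$. The tuples lie in dimension $d+1+2\dim\E$, so at most $d+2+2\dim\E$ points fail the first condition. The maximizer $\bar Q$ for all $m+1$ points is unique, by strict concavity of $\log\det$. By Carath\'eodory's theorem, it is a convex combination of at most $\dim\E+1$ of their factors. Removing any other point changes neither the joint range nor the maximizer, so that point satisfies the second condition by optimality. Exchangeability completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bnb}: compilation of branch-and-bound}

We first show that every certificate uses one of a small family of boxes, chosen before the test point. The argument follows the smaller subtree, as in the width bound for tree-like resolution~\cite{bw}.

\begin{lemma}[A fixed family of boxes]\label{lem:boxes}
Let $K\ge\max\{n,2\}$, and let $\nu$ be a distribution with $\nu(f\le0)\ge1/K$. There is a family of at most $e^\kappa$ compact boxes, where $\kappa=C\log^2K$, with the following properties. Each box satisfies $\nu(\varphi^{-1}(\beta))\ge e^{-\kappa}$. If $a$ has a certificate of the positive label with radius $\rho$ and at most $K$ nodes, then $R_\beta(a)\ge\rho$ for some box in the family.
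\end{lemma}

\begin{proof}
Put $\theta=1/(4K^2)$. For a Borel set $Y$ with $\nu(Y)>0$, let $l_i$ be the smallest and $r_i$ the largest number for which the \emph{tails}
\[
Y\cap\{\varphi_i\le l_i\},\qquad Y\cap\{\varphi_i\ge r_i\}
\]
have measure at least $\theta\nu(Y)$. Put $\beta(Y)=\prod_i[l_i,r_i]$, and call $Y\cap\varphi^{-1}(\beta(Y))$ the \emph{core} of $Y$. The core has measure at least $(1-2n\theta)\nu(Y)\ge(1-1/(2K))\nu(Y)$. Since the tails are nonempty, any product of intervals that contains $\varphi(Y)$ also contains $\beta(Y)$.

Start from $\{f\le0\}$, and consider all sets $Y$ obtained by fewer than $K$ operations. Each operation passes to the core or to a tail, and at most $\log_2K$ of them pass to a tail. There are at most $K(2K^2+1)^{\log_2K}$ such sets. The core of each has measure at least $\theta^{\log_2K}/(2K)$. Our family consists of their boxes $\beta(Y)$.

Given a certificate, descend from the root, keeping $\varphi(Y)$ inside the current cell. Suppose that the current node splits on $\varphi_i$. If $[l_i,r_i]$ lies in one of the two half-lines, go to that child and replace $Y$ by its core. Otherwise, each half-line contains the values of $\varphi_i$ on one tail. Go to the child with the smaller subtree, and replace $Y$ by the corresponding tail. The second case at least halves the subtree, so it occurs at most $\log_2K$ times. At the leaf, $\beta(Y)$ belongs to the family and lies in the cell. Hence $R_{\beta(Y)}(a)\ge\rho$.
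\end{proof}

Call a mixture component \emph{good} if at least a fraction $1/K$ of it is certified. The good components have total weight at least $\alpha-1/K$. If they all have the same label, a constant network suffices.

Otherwise, take a good positive component $\mu$ and a good negative component $\nu$. Then $\nu(f\le0)\ge1/K$, so Lemma~\ref{lem:boxes} applies. By the pigeonhole principle, some box satisfies
\[
\mu(R_\beta\ge\rho)\ge e^{-\kappa}/K,\qquad \nu(R_\beta=0)\ge e^{-\kappa}.
\]
The function $R_\beta$ is 1-Lipschitz. By concentration, its mean is at least $\rho-C\sigma\log K$ under $\mu$, and at most $C\sigma\log K$ under $\nu$. Apply concentration again. For $t=C'\sigma\log K$ with a larger absolute constant $C'$, and for $s=\rho-t$, we get
\[
\mu(R_\beta<s)\le K^{-2},\qquad \nu(R_\beta\ge t)\le K^{-2}.
\]
We may assume $s>t$, since otherwise the claimed radius, with $C=C'$, is not positive.

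Choose such a box for each pair of good components with opposite labels. For a positive component, keep the points of $\B$ at which $R_\beta\ge s$ for all its pairs. For a negative component, keep those at which $R_\beta<t$ for all its pairs. Each component retains mass at least $1-J/K^2\ge1-1/K$.

Let $A$ and $B$ be the unions of the retained positive and negative sets, and assign each point to one set that contains it. This partitions $A\times B$ into at most $J^2$ rectangles, and Lemma~\ref{lem:level} applies on each. So
\[
\rk_b(G_{s-t})\le J^2(N+2d+2).
\]
Corollary~\ref{cor:three} gives a network with margin $(s-t)/2-\eps=\rho/2-t-\eps$ on $A\cup B$. These points, with their correct labels, carry at least $\alpha-2/K$ of the data. \qed

\section{Proof of the Circuit Simulation}

We prove Theorem~\ref{thm:circuit}, assuming that $f$ is not constant. Put $k=\lceil\log_2S\rceil$. Evaluate the gates one at a time, copying all earlier values. This gives states $v_0(x),\dots,v_S(x)\in\{0,1\}^{2^k}$. The state $v_0$ is $x$ padded with zeros, each coordinate of $v_t$ depends on at most two coordinates of $v_{t-1}$, and one coordinate of $v_S$ determines $f$.

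Choose a prime $q$ with $kS/\eps\le q\le2kS/\eps$. Index the coordinates by $\{0,1\}^k$, and let $p_{t,x}$ be the multilinear polynomial over $\mathbb F_q$ that interpolates $v_t(x)$. Define
\[
\Phi_t(x,x')=\Pr_{\xi\in\mathbb F_q^k}\bigl[p_{t,x}(\xi)\ne p_{t,x'}(\xi)\bigr],\qquad \gamma=(1-1/q)^k.
\]
A nonnegative matrix with at most $L$ distinct rows has nonnegative rank at most $L$. In particular, $\rk_1(\Phi_t)\le q^{k+1}$.

\begin{lemma}[Spreading a difference]\label{lem:spread}
Suppose that $v_t(x)[i]\ne v_t(x')[i]$ throughout a rectangle of pairs $(x,x')$, for a fixed $i\in\{0,1\}^k$. Then $\rk_1(\Phi_t-\gamma)\le kq^{k+1}$ on that rectangle.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the probability that the two polynomials differ at $(\xi_1,\dots,\xi_j,i_{j+1},\dots,i_k)$. Then $\pi_0=1$ and $\pi_k=\Phi_t$.

Fix $\xi_1,\dots,\xi_{j-1}$. As functions of the $j$-th variable, the two polynomials are affine. If they differ at $i_j$, then they differ on a fraction at least $1-1/q$ of $\mathbb F_q$. So $\pi_j-(1-1/q)\pi_{j-1}$ is an average of $q^{j-1}$ nonnegative matrices. Each depends on $x$ only through an affine function, and hence has at most $q^2$ distinct rows. Now use
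\[
\Phi_t-\gamma=\sum_{j=1}^k(1-1/q)^{k-j}\bigl(\pi_j-(1-1/q)\pi_{j-1}\bigr).\qedhere
\]
\end{proof}

\begin{lemma}[Locating a difference]\label{lem:locate}
Fix $t\ge1$ and $\xi\in\mathbb F_q^k$. The pairs $(x,x')$ can be partitioned into $q^{O(k)}$ rectangles of two kinds. On the first kind, $p_{t,x}(\xi)=p_{t,x'}(\xi)$. On the second kind, these values differ, and a fixed coordinate of $v_{t-1}$ also differs.
\end{lemma}

\begin{proof}
Consider a protocol between a player who holds $x$ and a player who holds $x'$. They exchange their values at $\xi$, and stop if these agree. Otherwise, for $j=1,\dots,k$, they exchange the restrictions of their polynomials to the line in direction $j$ through the current point. These are distinct affine functions, so they differ at $0$ or at $1$. The players move to the first such point.

They end at a coordinate of $v_t$ that differs. They then exchange the at most two bits of $v_{t-1}$ that determine it, and one of these must differ. There are at most $16q^{4k+2}$ transcripts, and each defines a rectangle.
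\end{proof}

For $t\ge2$, write
\[
\Phi_{t-1}-\gamma\Phi_t=q^{-k}\sum_\xi\bigl(\Phi_{t-1}-\gamma\mathbf 1[p_{t,x}(\xi)\ne p_{t,x'}(\xi)]\bigr).
\]
On a rectangle of the first kind, the summand is $\Phi_{t-1}$. On a rectangle of the second kind, Lemma~\ref{lem:spread} applies. Hence $\rk_1(\Phi_{t-1}-\gamma\Phi_t)\le q^{O(k)}$.

Let $H(x,x')=\|x-x'\|^2$ be the Hamming distance. It has nonnegative rank at most $2d$. So does $H-1$, on any rectangle where a fixed input coordinate differs. The same argument therefore gives $\rk_1(H-\Phi_1)\le q^{O(k)}$. Finally, Lemma~\ref{lem:spread} applies to $\Phi_S-\gamma$ on the rectangle $f^{-1}(1)\times f^{-1}(-1)$. On this rectangle,
\[
H-\gamma^S=(H-\Phi_1)+\sum_{t=2}^S\gamma^{t-2}(\Phi_{t-1}-\gamma\Phi_t)+\gamma^{S-1}(\Phi_S-\gamma).
\]
Thus $\rk_1(H-\gamma^S)\le q^{O(k)}=S^{O(\log(S/\eps))}$.

Put $\delta=\gamma^{S/2}$, so that $\delta\ge1-kS/q\ge1-\eps$. Scale the cube by $d^{-1/2}$, apply Corollary~\ref{cor:three} with $b=2$ and accuracy $\eps/(2\sqrt d)$, and scale back. The resulting scalar network has margin at least $\delta/2-\eps/2\ge1/2-\eps$. \qed

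\begin{thebibliography}{99}
\bibitem{agler} J.~Agler. On the representation of certain holomorphic functions defined on a polydisc. In \emph{Operator Theory: Advances and Applications} 48, 1990.
\bibitem{anil} C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem{araujo} A.~Araujo, A.~Havens, B.~Delattre, A.~Allauzen, and B.~Hu. A unified algebraic perspective on Lipschitz neural networks. \emph{ICLR}, 2023.
\bibitem{baader} M.~Baader, M.~N. M\"uller, Y.~Mao, and M.~Vechev. Expressivity of ReLU-networks under convex relaxations. \emph{ICLR}, 2024.
\bibitem{by} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{bw} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow---resolution made simple. \emph{J. ACM}, 2001.
\bibitem{btn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 2001.
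\bibitem{bdp} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 2015.
\bibitem{bs} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{sdpcrown} H.-M. Chiu, H.~Chen, H.~Zhang, and R.~Y. Zhang. SDP-CROWN: Efficient bound propagation for neural network verification with tightness of semidefinite programming. \emph{ICML}, 2025.
\bibitem{affine} H.-M. Chiu, H.~Li, H.~Zhang, and R.~Y. Zhang. Affine-image propagation for tight and scalable neural network verification. arXiv:2611.26978, 2026.
\bibitem{cz} H.-M. Chiu and R.~Y. Zhang. Tight certification of adversarially trained neural networks via nonconvex low-rank semidefinite relaxations. \emph{ICML}, 2023.
\bibitem{lipsdp} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. \emph{NeurIPS}, 2019.
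\bibitem{gpt} J.~Gouveia, P.~Parrilo, and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 2013.
\bibitem{hl} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
\bibitem{hrubes} P.~Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Comput. Complexity}, 2020.
\bibitem{kawi} M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM J. Discrete Math.}, 1990.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{leino} K.~Leino. Limitations of piecewise linearity for efficient robustness certification. arXiv:2301.08842, 2023.
\bibitem{mao} Y.~Mao, Y.~Zhang, and M.~Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. \emph{ICLR}, 2026.
\bibitem{rsl} A.~Raghunathan, J.~Steinhardt, and P.~Liang. Semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2018.
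\bibitem{lben} M.~Revay, R.~Wang, and I.~Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.
\bibitem{salman} H.~Salman, G.~Yang, H.~Zhang, C.-J. Hsieh, and P.~Zhang. A convex relaxation barrier to tight robustness verification of neural networks. \emph{NeurIPS}, 2019.
\bibitem{spielman} D.~Spielman. Highly fault-tolerant parallel computation. \emph{FOCS}, 1996.
\bibitem{tsuzuku} Y.~Tsuzuku, I.~Sato, and M.~Sugiyama. Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks. \emph{NeurIPS}, 2018.
\bibitem{wm} R.~Wang and I.~Manchester. Direct parameterization of Lipschitz-bounded deep networks. \emph{ICML}, 2023.
\bibitem{beta} S.~Wang, H.~Zhang, K.~Xu, X.~Lin, S.~Jana, C.-J. Hsieh, and J.~Z. Kolter. Beta-CROWN: Efficient bound propagation with per-neuron split constraints for neural network robustness verification. \emph{NeurIPS}, 2021.
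\bibitem{yann} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
\bibitem{crown} H.~Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L.~Daniel. Efficient neural network robustness certification with general activation functions. \emph{NeurIPS}, 2018.
\end{thebibliography}

\end{document}
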